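# OPTIMUM KERNEL ESTIMATORS OF THE MODE IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Random curves are sampled independently from a law with density $h$ relative to a known Gaussian measure whose paths have regularity $\alpha$ (for Wiener measure, $\alpha=\frac12$). The mode is the centre of the most probable small balls, and it is assumed to be unique and nondegenerate. If the derivatives of $h$ obey uniform Gevrey bounds of order $s$, with $1\le s<1+\alpha$, the minimax mean squared error for the mode is $n^{-4\alpha/(4\alpha+1)+o(1)}$. This rate is attained by maximizing a penalized kernel estimate built from a truncated polynomial. If $s>1+\alpha$, the minimax error is $\exp\{-(\log n)^{\alpha/(s-1)+o(1)}\}$, so that no power of $n$ is attainable. In the first case the mode can be estimated at a strictly faster power of $n$ than the law itself can be in total variation.

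*AMS 2020 subject classifications.* Primary 62G05, 62R10; secondary 62C20.

*Key words and phrases.* Modal curve, Onsager–Machlup function, polynomial kernel, minimax rate.

## 1. Introduction.

A natural summary of a sample of curves is the curve near which an observation is most likely to fall. For real observations the corresponding point is the mode, which Parzen (1962) estimated by maximizing

$$f_n(t)=\frac1n\sum_{i=1}^nK(X_i-t). \tag{1.1}$$

Here the bandwidth has been absorbed into $K$. Eddy (1980) showed that a kernel of order $p$ gives an asymptotic mean squared error of order $n^{-2p/(2p+3)}$. He found that the best kernels on a bounded interval are polynomials, and that each of them is beaten by the next. In $\mathbb R^m$, with $p+1$ derivatives, the minimax error is of order $n^{-2p/(2p+2+m)}$ (Tsybakov (1990)). The exponent tends to one as $p$ grows and to zero as $m$ grows. This paper asks what happens when both are infinite.

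Modes of random curves have been studied by Gasser, Hall and Presnell (1998), Hall and Heckman (2002), Ferraty and Vieu (2006) and Delaigle and Hall (2010). These authors either pass to finitely many coordinates or smooth over small balls. For curves resembling Brownian motion the second method leads to logarithmic error bounds. In the parallel regression problem, Mas (2012) and Meister (2016) have shown that polynomial rates are impossible under finite smoothness.

The closest positive result seems to be that of Delaigle and Meister (2021). They use Hermite series to estimate the Wiener density of certain Gaussian mixtures, and obtain polynomial upper and lower bounds, with different exponents, for the integrated squared error. An integrated bound does not locate the mode, which lies in a set of measure zero.

Throughout, $\gamma$ is a known centred Gaussian measure with full support on an infinite-dimensional separable Banach space $(\mathbb B,\|\cdot\|)$, and $W$ has law $\gamma$. The Cameron–Martin space is $(\mathbb H,|\cdot|)$ and the covariance operator is $\Sigma:\mathbb B^*\to\mathbb H$. Thus

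$$\langle\Sigma u,t\rangle=u(t),\qquad |\Sigma u|^2=Eu(W)^2,\qquad \|t\|\le C|t|$$

(see Bogachev (1998)). The observations $X_1,\dots,X_n$ are drawn independently from $h\,d\gamma$. The following known fact supplies a substitute for the Lebesgue density.

**THEOREM 1.1** (see Lambley (2023), (2.6) and Corollary 3.3). *If $h$ is continuous, then for $t\in\mathbb H$*

$$\lim_{r\to0}\frac{\Pr(\|X_1-t\|\le r)}{\Pr(\|W\|\le r)}=f(t):=h(t)e^{-|t|^2/2}, \tag{1.2}$$

*and the limit is zero for $t\notin\mathbb H$.*

The mode $\theta$ is the maximizer of $f$. It is the most probable path of Dürr and Bach (1978) and the maximum a posteriori point of Dashti, Law, Stuart and Voss (2013).

Two conditions express that the paths have regularity $\alpha>0$. The upper bounds require functionals $z_j\in\mathbb B^*$ such that the $e_j=\Sigma z_j$ form an orthonormal basis of $\mathbb H$ and, with $P_Dx=\sum_{j\le D}z_j(x)e_j$,

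$$E\|W-P_DW\|=O(D^{-\beta})\quad\text{for every }\beta<\alpha. \tag{1.3}$$

The lower bounds require functionals $y_j\in\mathbb B^*$, independent and standard normal under $\gamma$, such that for some $c_0>0$

$$\sum_j\lambda_jy_j(x)^2\le\|x\|^2,\qquad \lambda_j=c_0j^{-2\alpha-1}. \tag{1.4}$$

Both conditions hold in a Hilbert space when the eigenvalues of the covariance are of exact order $j^{-2\alpha-1}$.

Both also hold in the supremum norm for fractional Brownian motion of index $\alpha$ on $[0,1]$. For (1.4), take the Karhunen–Loève coefficients (Luschgy and Pagès (2004)). For (1.3), orthonormalize the evaluations at the dyadic points. By Jensen's inequality, $E\|W-P_DW\|$ is then at most the mean error of linear interpolation.

Fix $s\ge1$, $A\ge2$, $B>0$ and $0<\kappa\le\frac14$. Write $h^{(k)}$ for the $k$th Fréchet derivative, normed as a multilinear form. Let $\mathcal F_s$ consist of the probability densities $h$ which satisfy

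$$\sup_x\|h^{(k)}(x)\|\le AB^k(k!)^s,\qquad k=0,1,\dots, \tag{1.5}$$

and which have a mode $\theta$ with

$$f(\theta)-f(t)\ge\kappa\min(|t-\theta|^2,1),\qquad t\in\mathbb H. \tag{1.6}$$

Condition (1.6) makes the peak unique and nondegenerate. Condition (1.5) is the Gevrey condition, and $s=1$ is the analytic case. Indeed, if $g$ extends holomorphically, Cauchy's inequality on a polydisc with radii $e/(Bk)$ gives

$$\|g^{(k)}(x)\|\le B^kk!\,\sup\{|g(v+iw)|:\ v\in\mathbb B,\ \|w\|\le e/B\}. \tag{1.7}$$

For example, let $U$ be a nonconstant polynomial which is bounded below. The diffusion $dX=-U'(X)\,d\tau+dW$, $X(0)=0$, has Wiener density

$$\exp\Big\{U(0)-U(x(1))-\tfrac12\int_0^1(U'^2-U'')(x(\tau))\,d\tau\Big\},$$

which satisfies (1.5) with $s=1$ and a suitable $A$. No Markov structure is assumed in $\mathcal F_s$.

Let $\mathcal R_n=\inf_{\hat\theta}\sup_{h\in\mathcal F_s}E\|\hat\theta-\theta\|^2$, where the infimum is over all estimators. The main result is that, under (1.3) and (1.4),

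$$\mathcal R_n=\begin{cases}n^{-4\alpha/(4\alpha+1)+o(1)},&1\le s<1+\alpha,\\[2pt] \exp\{-(\log n)^{\alpha/(s-1)+o(1)}\},&s>1+\alpha.\end{cases} \tag{1.8}$$

Below the threshold, the exponent is set by the smoothness of the curves and does not depend on that of the density. For Wiener measure the threshold is $s=\frac32$, and below it the root mean squared error in the supremum norm is $n^{-1/3+o(1)}$. As $\alpha$ grows, Eddy's rate $n^{-1+\varepsilon}$ for the mean squared error reappears.

Section 2 constructs the kernel and bounds the error of the estimator. Section 3 chooses the order of the kernel and states the matching lower bounds, together with a lower bound for estimating $h$. Sections 4 and 5 contain the longer proofs.

The letters $C$ and $c$ denote positive constants which do not depend on $n$ or on $h$. Inequalities are asserted for all sufficiently large $n$.

## 2. Convergence of $\theta_n$.

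The kernel treats a few coordinates locally and the others globally. Put

$$L=\log n,\qquad d=\lceil L/(\log L)^2\rceil,\qquad p=\lceil L\rceil,\qquad a=L^{-s}.$$

Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials for the weight $(1-v^2)^3$ on $[-1,1]$, and define

$$\phi(v)=(1-v^2)_+^3\sum_{i<p}\pi_i(0)\pi_i(v),\qquad K_0(x)=(2\pi)^{d/2}\prod_{j\le d}\frac1a\,\phi\Big(\frac{z_j(x)}a\Big). \tag{2.1}$$

Then $\int\phi\,q=q(0)$ for every polynomial $q$ of degree less than $p$. The function $\phi$ is a twice continuously differentiable version of Eddy's kernel, of the kind studied by Müller (1984).

Next choose positive integers $M$ and $N$. For $b=1,\dots,N$ set

$$D_b=2^{b-1}d,\qquad x_b=(P_{2D_b}-P_{D_b})x,\qquad R_b=|x_b|,\qquad U_b=x_b/R_b.$$

Under $\gamma$ all the radii $R_b$ and directions $U_b$ are independent, and $R_b^2$ is chi-squared with $D_b$ degrees of freedom. Let

$$\Omega=\Big\{\|U_b\|\le4b^2\textstyle\int\|U_b\|\,d\gamma\ \text{ for all }b\le N\Big\}.$$

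Markov's inequality gives $\gamma(\Omega)\ge\frac12$.

Let $\Lambda_{b,m}$ be the Laguerre polynomial of degree $m$ and parameter $D_b/2-1$, evaluated at $R_b^2/2$. Define

$$Q_0=\frac{1_\Omega}{\gamma(\Omega)}\sum_{m_1+2m_2+\dots+Nm_N\le N}\ \prod_{b=1}^N\Lambda_{b,m_b},\qquad V=\int Q_0^2\,d\gamma. \tag{2.2}$$

Let $Q$ be the orthogonal projection of $Q_0$, in $L^2(\gamma)$, on the polynomials of degree at most $2M^2$ in the coordinates $z_j$, $d<j\le2^Nd$. The kernel to be used in (1.1) is

$$K=K_0\,Q. \tag{2.3}$$

It is a polynomial in finitely many coordinates, truncated in the first $d$ of them.

The sum in (2.2) annihilates the moments $\prod_bR_b^{2m_b}$ with $0<\sum_b bm_b\le N$. These are the analogues of Eddy's bias constraints. Polynomial kernels with a Gaussian weight appear in Wand and Schucany (1990). Giving lower degrees to later coordinates is a familiar device in sparse polynomial approximation (Cohen, DeVore and Schwab (2011)).

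Let $\nabla$ denote the gradient in $\mathbb H$, and put

$$T=\{\Sigma u:\ \|u\|\le AB/\kappa\},\qquad \Delta_n=\sup_{t\in T}\big\{|f_n(t)-f(t)|+\|\nabla f_n(t)-\nabla f(t)\|\big\}.$$

**THEOREM 2.1.** *Assume* (1.3) *and fix $0<\beta<\alpha$. Suppose that*

$$M\le L,\qquad N\ge(\log L)^2,\qquad \delta:=M^{s-1}L^{-\beta}\le\tfrac12. \tag{2.4}$$

*Then, uniformly over densities satisfying* (1.5),

$$E\Delta_n^2\le C\,2^{-4\beta N}+CV\delta^{2M}+Vn^{-1+o(1)}. \tag{2.5}$$

*Moreover, for every $0<\rho<\frac12$,*

$$V\le2\rho^{-N}\exp\{d\rho/(1-2\rho)\}. \tag{2.6}$$

Thus each additional block roughly doubles the variance and divides the squared bias by $2^{4\beta}$. The proof is given in Section 4.

The estimator $\theta_n$ is a maximizer over $T$ of

$$f_n(t)-\|\nabla f_n(t)\|. \tag{2.7}$$

The set $T$ is compact in $\mathbb H$, because $\Sigma$ is continuous from the weak* topology on bounded sets, by dominated convergence. A measurable maximizer therefore exists. The penalty vanishes at stationary points, so $\theta_n$ is Parzen's estimator whenever $f_n$ attains its maximum over $\mathbb H$ at a point of $T$.

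**COROLLARY 2.2.** *If $h\in\mathcal F_s$, then $\|\theta_n-\theta\|\le C\Delta_n$. Hence, under the conditions of Theorem* 2.1, *$E\|\theta_n-\theta\|^2$ is bounded by a constant multiple of the right side of* (2.5).

**PROOF.** Write $\nabla f(t)=e^{-|t|^2/2}\Gamma(t)$, where $\Gamma(t)=\Sigma h^{(1)}(t)-h(t)t$. By (1.6), $h(\theta)\ge f(\theta)\ge\kappa$. Since $\Gamma(\theta)=0$, it follows that $\theta\in T$.

The derivative of $-\Gamma$ at $\theta$ is $J=h(\theta)I-S$, where

$$Sy=\Sigma h^{(2)}(\theta)[y,\cdot]-h^{(1)}(\theta)[y]\,\theta,\qquad |Sy|\le C\|y\|.$$

Expanding (1.6) to second order gives $\langle Jw,w\rangle\ge2\kappa|w|^2$ for $w\in\mathbb H$. As $J$ and $S$ commute,

$$2\kappa|Sy|\le|JSy|=|SJy|\le C\|Jy\|.$$

The identity $h(\theta)y=Jy+Sy$ now yields $\|y\|\le C\|Jy\|$.

Take $y=t-\theta$ with $t\in T$. Taylor's theorem and (1.5) give $\|\Gamma(t)+Jy\|\le C\|y\|^2$. Because $T$ is bounded in $\mathbb H$, (1.6) gives $\|y\|^2\le C\{f(\theta)-f(t)\}$. Therefore

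$$\|t-\theta\|\le C\{f(\theta)-f(t)+\|\nabla f(t)\|\},\qquad t\in T.$$

Comparing the values of (2.7) at $\theta_n$ and at $\theta$ shows that the expression in braces is at most $2\Delta_n$ when $t=\theta_n$. ∎

## 3. Choice of the kernel and its optimality.

It remains to balance the terms of (2.5).

**THEOREM 3.1.** *Assume* (1.3) *and let $1\le s<1+\alpha$. If $M=\lfloor L\rfloor$ and $N=\lceil(\log_2n)/(4\alpha+1)\rceil$, then*

$$\sup_{h\in\mathcal F_s}E\|\theta_n-\theta\|^2\le n^{-4\alpha/(4\alpha+1)+o(1)}.$$

**PROOF.** Take $\rho=\frac12-1/\log L$ in (2.6). Since $d\log L=o(L)$, this gives $V\le2^Nn^{o(1)}$. The last term of (2.5) then has the stated order.

Let $s-1<\beta<\alpha$. Then $\delta\le L^{-c}$, so the middle term of (2.5) is smaller than every power of $n$. The first term is $O(n^{-4\beta/(4\alpha+1)})$. The kernel does not depend on $\beta$, which may be taken arbitrarily close to $\alpha$. ∎

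This kernel involves $n^{1/(4\alpha+1)+o(1)}$ coordinates. For Wiener measure it needs only the values of each curve at $n^{1/3+o(1)}$ dyadic points.

**THEOREM 3.2.** *Assume* (1.3), *and let $s\ge1+\alpha$ and $0<\sigma<\alpha/(s-1)$. If $N=\lceil L^\sigma\rceil$ and $M=\lceil N\log L\rceil$, then*

$$\sup_{h\in\mathcal F_s}E\|\theta_n-\theta\|^2\le\exp\{-c(\log n)^\sigma\}.$$

**PROOF.** Since $\sigma<1$, $M=o(L)$. The choice $\rho=1/L$ gives $V\le CL^N\le Ce^M=n^{o(1)}$. For $\sigma(s-1)<\beta<\alpha$, again $\delta\le L^{-c}$. The three terms of (2.5) are then at most $Ce^{-cN}$, $Ce^{-M}$ and $n^{-1+o(1)}$. ∎

No estimator, of kernel type or otherwise, improves either exponent.

**THEOREM 3.3.** *Assume* (1.4).

(i) *For every $s\ge1$, $\mathcal R_n\ge c\,n^{-4\alpha/(4\alpha+1)}$.*

(ii) *If $s>1$ and $\sigma>\alpha/(s-1)$, then $\mathcal R_n\ge\exp\{-C(\log n)^\sigma\}$.*

(iii) *If* (1.5) *is imposed only for $k\le k_0$, where $k_0\ge2$ is fixed, the minimax mean squared error is at least $c(\log n)^{-2\alpha k_0}$.*

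Theorems 3.1–3.3 together prove (1.8). On the line, each added derivative permits a better power of $n$, and the improvement never stops. Here no finite number of derivatives yields any power of $n$, while every Gevrey order below $1+\alpha$ yields the same power.

Eddy suggested that the difficulty of estimating a mode lies in the need to estimate a density along the way. The estimator above does estimate $f$, but only on $T$, which has probability zero. Estimating the density where the observations actually fall is harder.

**THEOREM 3.4.** *Assume* (1.4). *For every $s\ge1$ and $\varepsilon>0$,*

$$\inf_{\hat h}\sup_{h\in\mathcal F_s}E\int|\hat h-h|\,d\gamma\ge c\,n^{-\alpha/(2\alpha+1)-\varepsilon}.$$

Under (1.3) and (1.4) with $s<1+\alpha$, the root mean squared error of $\theta_n$ has the strictly larger exponent $2\alpha/(4\alpha+1)$. For Wiener measure the two exponents are $\frac14$ and $\frac13$. Theorems 3.3 and 3.4 are proved in Section 5.

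Several matters are not settled here. The estimator uses $\gamma$ and the constants of the class, and no claim is made about the cost of computing it. The $o(1)$ terms in (1.8) are not determined. At $s=1+\alpha$ the bounds give $\log(1/\mathcal R_n)=(\log n)^{1+o(1)}$, which does not decide whether a power of $n$ is attainable.

## 4. Proof of Theorem 2.1.

Let $Z=W-P_dW$ and $\ell^2=E\|Z\|^2$. Write $Z=Z_1+\dots+Z_{N+1}$, where $Z_b=W_b$ is the $b$th block for $b\le N$, and $Z_{N+1}=W-P_{D_{N+1}}W$ with $D_{N+1}=2^Nd$. Until the last step, $Q_0$, $Q$, $\Omega$, $R_b$ and $U_b$ are evaluated at $Z$.

Three standard facts will be used.

(a) A centred Gaussian element $Y$ satisfies $(E\|Y\|^q)^{1/q}\le Cq^{1/2}E\|Y\|$ for $q\ge1$, with an absolute constant (Ledoux and Talagrand (1991), Chapter 3).

(b) By Jensen's inequality, deleting terms from $W=\sum z_j(W)e_j$ cannot increase the mean of a convex function. In particular $Ee^{\eta\|Z\|}\le Ee^{\eta\|W\|}<\infty$ for every $\eta>0$.

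(c) Let $\partial^kG$ be the array of $k$th partial derivatives of $G$ in the directions $e_j$, $j>d$, with its Euclidean norm. Let $G_{[q]}$ be the component of degree $q$ in the Hermite expansion of $G(Z)$. For smooth $G$ whose derivatives grow at most exponentially (Nualart (2006), Section 1.2),

$$E|\partial^kG(Z)|^2=\sum_qq(q-1)\cdots(q-k+1)\,EG_{[q]}^2. \tag{4.1}$$

**The size of the kernel.** For fixed $b$ the $\Lambda_{b,m}$ are orthogonal, and

$$E\Lambda_{b,m}^2=\binom{m+D_b/2-1}{m},\qquad E[\Lambda_{b,m}R_b^{2i}]=(-1)^m\binom im ER_b^{2i}. \tag{4.2}$$

Both identities follow from Rodrigues' formula (Szegő (1975), Section 5.1). Since $\Omega$ is independent of the radii, $EQ_0=1$. Also

$$V\le2\sum_{\sum bm_b\le N}\ \prod_b\binom{m_b+D_b/2-1}{m_b}\le2\rho^{-N}\prod_{b\le N}(1-\rho^b)^{-D_b/2}.$$

Now $-\log(1-\rho^b)\le2\rho^b$ and $\sum_bD_b\rho^b\le d\rho/(1-2\rho)$. This proves (2.6).

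**A moment bound.** Fix $C_1\ge1$, and let $\mathcal G$ be the class of smooth functions on $\mathbb B$ with

$$\|G^{(k)}(x)\|\le C_1^{k+1}(k!)^se^{C_1\|x\|},\qquad k\ge0.$$

The aim of this step and the next three is to show that $\int KG\,d\gamma$ is close to $G(0)$, uniformly over $\mathcal G$. Put

$$r=2^{2\beta},\qquad \omega=\sum_{b=1}^{N+1}(1+r^b)^{1/2}\|Z_b\|\ \ge\|Z\|.$$

Choose $\beta<\beta'<\alpha$. By (1.3) and (b), $E\|Z_b\|\le CD_b^{-\beta'}$.

For $b\le N$ we have $E\|U_b\|=E\|Z_b\|/ER_b$ and $ER_b\ge\frac12D_b^{1/2}$. Hence, on $\Omega$,

$$\|Z_b\|\le Cb^2D_b^{-\beta'}R_b/D_b^{1/2}.$$

Conditioning on $\Omega$ changes neither the law of $R_b$ nor that of $Z_{N+1}$, and $ER_b^{4M}\le(D_b+4M)^{2M}$. Minkowski's inequality, with (a) applied to the last block, gives

$$E[\omega^{4M}\mid\Omega]^{1/(4M)}\le Cd^{-\beta'}\big\{(1+M/d)^{1/2}+M^{1/2}2^{-(\beta'-\beta)N}\big\}.$$

By (2.4) the right side is $o(L^{-\beta})$. By (a) and (1.3), so is $\ell$. Thus

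$$C_1E[\omega^{4M}\mid\Omega]^{1/(4M)}\le L^{-\beta},\qquad C_1\ell\le L^{-\beta}. \tag{4.3}$$

Without the restriction to $\Omega$, fact (a) would lose a factor $M^{1/2}$ at this point.

**The action of $Q_0$.** For $G\in\mathcal G$ write

$$G(x)=G(0)+\sum_{k=1}^{M-1}G_k(x)+G_*(x),\qquad G_k(x)=\frac{G^{(k)}(0)[x,\dots,x]}{k!}.$$

The remainder satisfies $|G_*(x)|\le C_1(C_1M^{s-1}\|x\|)^Me^{C_1\|x\|}$. Since $Q_0$ vanishes off $\Omega$, Hölder's inequality, (4.3) and (b) give

$$|E\,Q_0G_*(Z)|\le CV^{1/2}\delta^M. \tag{4.4}$$

For $1\le k<M$, expand $G_k(Z)$ into the terms $G^{(k)}(0)[Z_{b_1},\dots,Z_{b_k}]/k!$. Changing the sign of one block preserves $Q_0$, $\Omega$ and the law of $Z$. Hence a term contributes to $E\,Q_0G_k(Z)$ only if each block $b$ occurs in it an even number of times, say $2i_b$.

Let $c_i$, $i=(i_1,\dots,i_{N+1})$, be the conditional mean given $\Omega$ of the sum of the terms with these multiplicities. Define the polynomial

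$$F_k(v)=\sum_ic_i\prod_{b=1}^{N+1}(1-v^b)^{i_b}.$$

Each of the terms is $\prod_{b\le N}R_b^{2i_b}$ times a function of $U_1,\dots,U_N$ and $Z_{N+1}$. Independence and (4.2) therefore give

$$E\,Q_0G_k(Z)=\sum_ic_i\sum_{\sum bm_b\le N}\ \prod_{b\le N}(-1)^{m_b}\binom{i_b}{m_b}.$$

This is the sum of the coefficients of $v^0,\dots,v^N$ in $F_k$, because the factor with $b=N+1$ does not affect those coefficients.

Since $k\ge1$, $F_k(1)=0$. So $E\,Q_0G_k(Z)$ is also minus the sum of the remaining coefficients. On the complex circle $|v|=r$, (4.3) gives

$$|F_k(v)|\le C_1^{k+1}(k!)^{s-1}E[\omega^k\mid\Omega]\le C_1\delta^k.$$

By Cauchy's inequality, $|E\,Q_0G_k(Z)|\le C_1\delta^k\sum_{j>N}r^{-j}$. Summing over $k$ and adding (4.4),

$$|E\,Q_0G(Z)-G(0)|\le C2^{-2\beta N}+CV^{1/2}\delta^M. \tag{4.5}$$

**Passage from $Q_0$ to $Q$.** Let $\Pi$ be the projection on the Hermite components of degree at most $2M^2$. Since $Q_0$ involves only the coordinates $d<j\le2^Nd$, we have $Q=\Pi Q_0$. Hence

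$$|E(Q_0-Q)G(Z)|=|E\,Q_0(G-\Pi G)|\le V^{1/2}\{E(G-\Pi G)^2\}^{1/2}.$$

If $Z^1,\dots,Z^M$ are independent copies of $Z$, then

$$|\partial^MG(x)|^2=E\big(G^{(M)}(x)[Z^1,\dots,Z^M]\big)^2\le\|G^{(M)}(x)\|^2\ell^{2M}.$$

For $k=M$ and $q>2M^2$ the weights in (4.1) are at least $M^{2M}$. Consequently

$$E(G-\Pi G)^2\le C(C_1M^{s-1}\ell)^{2M}\le C\delta^{2M}.$$

Thus (4.5) holds with $Q$ in place of $Q_0$.

**The first $d$ coordinates.** By Markov's inequality for polynomials, a polynomial of degree less than $p$ keeps at least half its maximum modulus on some subinterval of $[-1,1]$ of length $1/(2p^2)$. The weight $(1-v^2)^3$ gives that subinterval mass at least $cp^{-8}$. Hence $|\pi_i|\le Cp^4$ on $[-1,1]$ for $i<p$. Further applications of the same inequality give

$$|\phi|+|\phi'|+|\phi''|\le L^C. \tag{4.6}$$

Note that $L^{Cd}=n^{o(1)}$.

Identify $v\in\mathbb R^d$ with $\sum_{j\le d}v_je_j$. By (2.1),

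$$\int KG\,d\gamma=E\Big[Q\int_{[-1,1]^d}e^{-a^2|v|^2/2}\,G(av+Z)\prod_j\phi(v_j)\,dv\Big].$$

Expand $e^{-a^2|v|^2/2}G(av+Z)$ in $v$ to total degree $p-1$. The Taylor polynomial integrates to $G(Z)$.

The $i$th derivative of $e^{-\tau^2/2}$ is bounded by $i!$, and $|av|\le ad^{1/2}$. Leibniz' rule along the segment from $0$ to $v$ therefore bounds the remainder by

$$C(Cp^{s-1}ad^{1/2})^pe^{C_1\|Z\|}\le C(CL^{-1/2})^pe^{C_1\|Z\|}\le n^{-2}e^{C_1\|Z\|}.$$

By (4.6) its contribution is at most $V^{1/2}/n$. Altogether, uniformly over $\mathcal G$,

$$\Big|\int KG\,d\gamma-G(0)\Big|\le C2^{-2\beta N}+CV^{1/2}(\delta^M+n^{-1}). \tag{4.7}$$

**The bias.** For $t=\Sigma u$, the Cameron–Martin formula gives

$$Ef_n(t)=\int KG_t\,d\gamma,\qquad G_t(x)=h(t+x)\,e^{-u(x)-|t|^2/2},$$

and $G_t(0)=f(t)$.

Let $\xi\in\mathbb B^*$ with $\|\xi\|\le1$. Differentiating in the direction $\Sigma\xi$ gives $\xi(E\nabla f_n(t))=\int KG_{t,\xi}\,d\gamma$, where

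$$G_{t,\xi}(x)=\big\{h^{(1)}(t+x)[\Sigma\xi]-\xi(t+x)\,h(t+x)\big\}e^{-u(x)-|t|^2/2}.$$

Here $G_{t,\xi}(0)=\xi(\nabla f(t))$.

By (1.5), Leibniz' rule and the inequality $(k+1)!\le2^kk!$, a single choice of $C_1$ places all the functions $G_t$ and $G_{t,\xi}$ with $\|u\|\le AB/\kappa$ in $\mathcal G$. Taking the supremum over $\xi$ shows that the right side of (4.7) bounds both $|Ef_n-f|$ and $\|E\nabla f_n-\nabla f\|$ throughout $T$.

**The random error.** Let $\nu_n=f_n-Ef_n$. Its gradient will be bounded in the norm of $\mathbb H$, which is the stronger norm.

For $t=\Sigma u\in T$ put $t'=P_dt$ and $t''=t-t'$. Then $|t''|^2=Eu(Z)^2\le C\ell^2$. Since $Q$ is a polynomial,

$$Q(x-t)=\sum_{k\ge0}\frac{(-1)^k}{k!}\,\partial^kQ(x)[t'',\dots,t'']. \tag{4.8}$$

Regard $K_0$ as a function on $\mathbb R^d$, and let $\psi$ be $K_0$ or one of its $d$ first partial derivatives. For $v\in\mathbb R^d$, let $Y_{\psi,k}(v)$ be the array

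$$\frac1n\sum_{i=1}^n\psi(P_dX_i-v)\,\partial^kQ(X_i)$$

minus its expectation. From (4.8) and its derivative,

$$\sup_T(|\nu_n|+|\nabla\nu_n|)\le\sum_\psi\sum_{k\ge0}\frac{(C\ell)^k}{k!}\Big(\sup_v|Y_{\psi,k}(v)|+\sup_v|Y_{\psi,k+1}(v)|\Big). \tag{4.9}$$

On the line, $\sup|Y|^2\le\int(|Y|^2+|Y'|^2)$. Applying this in each coordinate in turn gives

$$\sup_v|Y(v)|^2\le\sum_I\int_{\mathbb R^d}|\partial_IY|^2\,dv.$$

Here $I$ runs over the subsets of $\{1,\dots,d\}$, and $\partial_I$ differentiates once in each coordinate of $I$. Taking expectations,

$$E\sup_v|Y_{\psi,k}(v)|^2\le\frac1n\,E|\partial^kQ(X_1)|^2\sum_I\int(\partial_I\psi)^2\le\frac An\,(2M^2)^k\,V\,L^{Cd}.$$

The last inequality uses $h\le A$, (4.1) and (4.6).

Minkowski's inequality in (4.9) now gives

$$E\sup_T(|\nu_n|+|\nabla\nu_n|)^2\le Cn^{-1}V\,d^2M^2L^{Cd}e^{C\ell M}=Vn^{-1+o(1)},$$

because $M\le L$ and $\ell\to0$. Together with the bound on the bias, this proves (2.5). ∎

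## 5. Proofs of the lower bounds.

All the alternatives are small perturbations of $h=1$, whose mode is zero.

**LEMMA 5.1.** *There is a constant $c_1>0$ with the following property. If $\int g\,d\gamma=0$ and*

$$\sup_x\|g^{(k)}(x)\|\le c_1B^k(k!)^s,\qquad k\ge0, \tag{5.1}$$

*then $1+g\in\mathcal F_s$, and its mode satisfies $\|\theta\|\ge\frac13\|\Sigma g^{(1)}(0)\|$. The same holds when* (1.5) *and* (5.1) *are both restricted to $k\le k_0$, where $k_0\ge2$.*

**PROOF.** For $c_1\le\frac12$, $h=1+g$ is a density satisfying (1.5), and $\|(\log h)^{(2)}\|\le Cc_1$. Thus $-\log f$ has Hessian at least $1-Cc_1$ on $\mathbb H$. For small $c_1$ it has a unique minimizer $\theta$, and $f(\theta)\ge f(0)\ge1-c_1$. Hence

$$f(\theta)-f(t)\ge(1-c_1)\big(1-e^{-(1-Cc_1)|t-\theta|^2/2}\big).$$

Since $1-e^{-1/2}>\frac14$, (1.6) follows when $c_1$ is small enough.

Finally $\theta=\Sigma(\log h)^{(1)}(\theta)$, so that

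$$\|\Sigma g^{(1)}(0)\|/h(0)\le(1+Cc_1)\|\theta\|\le2\|\theta\|.$$

As $h(0)\le\frac32$, the lemma follows. ∎

**PROOF OF THEOREM 3.3.** Suppose that $g$ is as in the lemma and that $\int g^2d\gamma\le1/n$. The chi-squared divergence of the law of the sample under $1+g$ from its law under $1$ is then at most $e-1$. The two-point bound (Tsybakov (2009), Theorem 2.2) shows that the minimax mean squared error is at least

$$c\,\|\Sigma g^{(1)}(0)\|^2. \tag{5.2}$$

For an integer $D\ge1$ put

$$q(x)=\lambda_{2D}\sum_{D<j\le2D}y_j(x)^2,\qquad \tau=Eq(W)=D\lambda_{2D}.$$

By (1.4), $q(x)\le\|x\|^2$, and $\tau$ is a constant multiple of $D^{-2\alpha}$. Each $g$ below is odd in $y_1$, and so has integral zero.

For (i), take $D=\lceil n^{1/(4\alpha+1)}\rceil$ and

$$g=\eta\,\sin(y_1)\,(e^{-q}-e^{-\tau}).$$

Since $\operatorname{Re}q(x+iw)=q(x)-q(w)\ge-\|w\|^2$, we have $|g(x+iw)|\le C\eta$ for $\|w\|\le e/B$. By (1.7), condition (5.1) holds when $\eta$ is a small constant. For such a constant, reduced if necessary,

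$$\int g^2d\gamma\le\eta^2\operatorname{Var}q(W)=2\eta^2\tau^2/D\le1/n.$$

As $g^{(1)}(0)=\eta(1-e^{-\tau})y_1$, the bound (5.2) is at least $c\tau^2$. This proves (i).

For (ii), take $D=\lceil16L\rceil$. The chi-squared tail bound gives $\Pr\{q(W)\le\tau/2\}\le e^{-D/16}\le1/n$.

Put $s'=s-\alpha/\sigma$, which exceeds one. There is then a function $\chi$, supported in $[-\frac12,\frac12]$, with $\chi(0)=1$ and $|\chi^{(k)}|\le C^{k+1}(k!)^{s'}$. Let

$$g=\eta\,\sin(y_1)\,\chi(q/\tau).$$

In any Euclidean space, the chain rule bounds the $k$th derivative of $w\mapsto\chi(|w|^2)$ by

$$\sum_{j\le k/2}\frac{k!\,2^k}{j!\,(k-2j)!}\sup|\chi^{(k-j)}|\le C^{k+1}(k!)^{s'}.$$

The last step uses $(k-j)!\le2^kj!\,(k-2j)!$. Now $q/\tau$ is the squared length of a linear image of $x$, and the linear map has norm at most $\tau^{-1/2}\le CL^\alpha$. By Leibniz' rule,

$$\|g^{(k)}\|\le C\eta\,(CL^\alpha)^k(k!)^{s'}. \tag{5.3}$$

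Since $(CL^\sigma)^k/k!\le e^{CL^\sigma}$, the right side of (5.3) is at most $\eta\,e^{CL^\sigma}B^k(k!)^s$, with a larger $C$. So (5.1) holds with $\eta=c_1e^{-CL^\sigma}$. Then $|g|\le1$, and $g$ vanishes unless $q\le\tau/2$, so $\int g^2d\gamma\le1/n$. As $g^{(1)}(0)=\eta y_1$, (5.2) proves (ii).

For (iii), use the same $g$ with any fixed smooth $\chi$ of this form. By (5.3), the choice $\eta=cL^{-\alpha k_0}$ gives (5.1) for $k\le k_0$, and (5.2) applies again. ∎

**PROOF OF THEOREM 3.4.** Fix an integer $k\ge1$, on which the constants may now depend. Divide $\{1,\dots,kD\}$ into groups $I_1,\dots,I_k$ of size $D$, and put

$$\lambda=\lambda_{kD},\qquad q=\lambda\sum_{j\le kD}y_j^2.$$

Again $q(x)\le\|x\|^2$. For an array $\xi$ of signs indexed by $I_1\times\dots\times I_k$, define

$$\Psi_\xi=\sum\xi_{j_1\dots j_k}\,y_{j_1}\cdots y_{j_k},\qquad g_\xi=\eta\,\lambda^{k/2}D^{-1/2}\,\Psi_\xi\,e^{-q}.$$

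At least half of the arrays have norm at most $CD^{1/2}$ as multilinear forms on Euclidean space. This is the usual estimate for random signs (compare Kahane (1985)). The norm is at most twice the maximum over a product of $1/(2k)$-nets of the unit spheres. That product has at most $(4k+1)^{kD}$ points, and Hoeffding's inequality applies at each of them.

For such an array,

$$|g_\xi(x+iw)|\le C\eta\,\{q(x)^{1/2}+q(w)^{1/2}\}^k\,e^{-q(x)+q(w)},$$

which is at most $C\eta$ when $\|w\|\le e/B$. Also $g_\xi$ is odd in the first group of coordinates. By (1.7) and Lemma 5.1, $1+g_\xi\in\mathcal F_s$ when $\eta$ is a small constant.

A Hamming ball of radius $D^k/4$ contains at most a fraction $e^{-D^k/8}$ of all arrays. One can therefore select at least $\frac12e^{D^k/8}$ arrays of small norm, any two of which differ in at least $D^k/4$ places.

Let $\Psi=\Psi_\xi-\Psi_{\xi'}$ for two of the selected arrays, and take norms in $L^r(\gamma)$. Then $\|\Psi\|_2\ge D^{k/2}$. Hypercontractivity (Nualart (2006), Section 1.4) gives $\|\Psi\|_4\le3^{k/2}\|\Psi\|_2$, and so $\|\Psi\|_1\ge3^{-k}\|\Psi\|_2$ by Hölder's inequality. Moreover

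$$\|\Psi(1-e^{-q})\|_1\le\|\Psi\|_2\|q\|_2,$$

and $\|q\|_2\to0$ as $D\to\infty$. With $\zeta=D^{-\alpha k-1/2}$, it follows for large $D$ that

$$\|g_\xi-g_{\xi'}\|_1\ge c\zeta,\qquad \|g_\xi\|_2\le C\zeta.$$

The Kullback–Leibler divergence of each sample law from $\gamma^n$ is thus at most $Cn\zeta^2$. Take $D$ to be the least integer with $D^{(2\alpha+1)k+1}\ge C_2n$. If $C_2$ is large, this divergence is at most $D^k/32$. Fano's inequality then bounds the minimax risk below by

$$c\zeta\ge c\,n^{-(\alpha k+1/2)/((2\alpha+1)k+1)}.$$

The exponent tends to $\alpha/(2\alpha+1)$ as $k\to\infty$, which proves the theorem. ∎
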